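# A Short Proof that Width Can Be Approximated with Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hale and Sheffet (FORC 2026) proved that the width of a dataset on a finite grid in $[0,1]^d$ can be approximated with pure differential privacy, provided a few points may be left out. They also showed how to release two parallel hyperplanes that witness the estimate. We give a short elementary proof of their theorem, with every stated bound matched or improved. It applies the exponential mechanism twice and uses one geometric lemma, proved by walking along the edges of a polytope. Applied to the data, the lemma evaluates the loss quickly. Applied to the grid, it supplies a public list of candidate hyperplanes.

As in the original theorem, the time bound concerns the width estimate. An appendix gives a variant that also finds the hyperplanes without enumerating the grid.

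**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Differential privacy, width, slabs, exponential mechanism

## 1 Introduction

One of the first things to ask about the shape of a dataset is how close it lies to a hyperplane. The *width* of a finite multiset $P\subset\mathbb R^d$ measures this:

$$w^*(P)=\min_{\|u\|=1}\ \max_{p,q\in P}\ u\cdot(p-q).$$

Equivalently, it is the width of the narrowest *slab* containing $P$, where a slab is the closed region between two parallel hyperplanes. One point can turn a flat dataset into a wide one, so a private algorithm must be allowed to ignore some points. Following Hale and Sheffet [10], we call $\tilde w$ a *$(\gamma,\Delta)$-approximation* of the width if $\tilde w\le(1+\gamma)w^*(P)$ and some slab of width $\tilde w$ contains all but at most $\Delta$ points of $P$.

### Non-private width algorithms

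Duncan, Goodrich and Ramos [5] and Chan [3] approximate the width by solving one linear program for each direction in a cover of the sphere. Hale and Sheffet obtain their theorem by making this scheme private. The version with outliers, which asks for the narrowest slab containing a given number of points, is studied in robust regression; see Erickson, Har-Peled and Mount [7].

### The setting

The data lie on the public grid $\mathcal G=(\tau\mathbb Z)^d\cap[0,1]^d$. Repeated points and degenerate configurations are allowed. Running times count operations on real numbers, including square roots, exponentials, logarithms, rounding and uniform sampling. Logarithms inside $O(\cdot)$ are read as at least 1. Hidden constants are absolute unless we write $O_d(\cdot)$.

### Our contribution

We give a simpler proof of the main theorem of [10], in the following form.

▶ **Theorem 1.** *Let $d\in\mathbb N$, $\varepsilon>0$ and $\gamma,\beta,\tau\in(0,1]$. Let the input be a multiset $P\subset\mathcal G$ of $n$ points.*

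*(a) There is an $\varepsilon$-DP algorithm that, with probability at least $1-\beta$, returns a $(\gamma,\Delta)$-approximation of the width, where*

$$\Delta=O\left(\frac1\varepsilon\log\frac{d\log(1/\tau)}{\gamma\beta}\right).$$

*Apart from the trivial case $n<d$, it runs in time $O\big(\gamma^{-1}\log(1/\tau)\,n^{d+1}\big)$.*

*(b) There is an $\varepsilon$-DP algorithm that, with probability at least $1-\beta$, returns a number $\tilde w\le(1+\gamma)w^*(P)$ and two parallel hyperplanes at distance $\tilde w$ enclosing at least $n-\Delta'$ points, where*

$$\Delta'=O\left(\frac{d^2}{\varepsilon}\log\frac1\tau+\frac1\varepsilon\log\frac1{\gamma\beta}\right).$$

This implies Theorem 1 of [10], whose three bounds are

$$\Delta=O\left(\frac d\varepsilon\log\frac{\log(1/\tau)}{\gamma\beta}\right),\qquad \text{time }\ O\left(\frac{d\log(1/\tau)}{\gamma^{(d+1)/2}}\big(n^d\omega_{d-1}+n^{d+1}\log n\big)\right),$$

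$$\Delta'=O\left(\frac d\varepsilon\log\frac1{\gamma\beta}+\frac{d^4}\varepsilon\log^2\frac d\tau\,\log\frac{\log(d/\tau)}\beta\right).$$

Here $\omega_{d-1}$ is the cost of solving a linear system in $d-1$ variables. The improvements are in the running time and in $\Delta'$. Our form of $\Delta$ can already be read from the proof in [10].

Neither theorem states a running time for part (b), and our short proof of (b) enumerates tuples of grid points. The appendix of [10] avoids such enumeration, and so does ours: Theorem 6 stays within their bound on $\Delta'$ and, for fixed $d$, takes time polynomial in $n$, $1/\gamma$ and $\log(1/\tau)$. Theorem 1 does not depend on it.

**Organization.** Section 2 records two elementary facts and compares our argument with the earlier one. Section 3 derives Theorem 1 from a geometric lemma, which Section 4 proves. Section 5 lists open problems.

**Related Work.** We keep two ideas from [10]: judging a slab by the number of points it contains, and trying a geometric sequence of widths. Our way of selecting a width is the shifted inverse mechanism of Fang, Dong and Yi [8], a relative of the inverse sensitivity mechanism studied by Asi and Duchi [1]. We use it in the form explained by Steinke [15] and include its short analysis.

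Running the exponential mechanism over objects determined by grid points is standard in private learning; see the discussion of halfspaces in [2]. Viewing slabs as points in an arrangement of hyperplanes is also classical; see [7]. Our contribution is the observation that one small family of slabs, given by Lemma 5, suffices for both halves of the theorem.

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by adding, removing or replacing a point. An algorithm is *$\varepsilon$-DP* if passing to a neighbor changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. Privacy parameters add when algorithms are run in sequence, even if the second depends on the output of the first.

A function of the data is *1-sensitive* if it changes by at most 1 between neighbors. Maxima and minima of 1-sensitive functions are 1-sensitive. We use a single mechanism.

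▶ **Fact 2** (Exponential mechanism [14]). *Let $Y$ be a public finite set, and let $L_P(y)$ be 1-sensitive for each $y\in Y$. Sampling $y$ with probability proportional to $e^{-\varepsilon L_P(y)/2}$ is $\varepsilon$-DP. With probability at least $1-\beta$,*

$$L_P(y)<\min_Y L_P+\frac2\varepsilon\ln\frac{|Y|}\beta .$$

Indeed, passing to a neighbor changes each weight, and hence their sum, by a factor of at most $e^{\varepsilon/2}$. An outcome whose loss exceeds the minimum by at least $t$ has probability at most $e^{-\varepsilon t/2}$, and a union bound finishes the proof.

### 2.2 Width of a Set

For a unit vector $u$, an offset $c\in\mathbb R$ and a width $w\ge0$, write

$$S(u,c,w)=\{x\in\mathbb R^d: c\le u\cdot x\le c+w\}.$$

A slab of width 0 is a hyperplane. On a grid, a positive width cannot be arbitrarily small.

▷ **Claim 3.** If $P\subset\mathcal G$ and $w^*(P)>0$, then $w^*(P)\ge\lambda:=(\tau/d^2)^d$.

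**Proof.** Some $d+1$ points of $P$ span a full-dimensional simplex. A nonzero integer determinant has absolute value at least 1, so this simplex has volume at least $\tau^d/d!\ge(\tau/d)^d$. It fits in a box with one side $w^*(P)$ and all other sides $\sqrt d$, so its volume is at most $w^*(P)\,d^d$. ◁

### 2.3 Baseline

The proof in [10] passes from the width to a family of linear programs indexed by a cover of the sphere. It defines and computes scores of rectangular regions of solutions, and selects a width by the sparse vector technique. To obtain hyperplanes, it selects a direction by a second sparse vector search, builds a finer grid from bounds on the vertices of the programs, runs a noisy binary search on that grid, and then searches for the offset.

The proof below needs no cover, region scores, finer grid or noisy searches. It makes one random choice for the width and one for the slab.

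## 3 Private Width Approximation Algorithms

▶ **Definition 4** (Loss of a slab and of a width). *Let $\operatorname{out}_P(S)$ be the number of points of $P$ outside the slab $S$, counted with multiplicity. Let $\operatorname{out}_P(w)$ be the minimum of $\operatorname{out}_P(S)$ over all slabs of width $w$.*

Both quantities are 1-sensitive. Moreover, $\operatorname{out}_P(w)>0$ exactly when $w<w^*(P)$. The following lemma, proved in Section 4, reduces the minimum to a finite one.

▶ **Lemma 5** (Candidate slabs). *Given a list $X$ of $m\ge d$ points in $\mathbb R^d$ and a number $w\ge0$, put $N=(5m)^d/d!$. In time $O(d^3N)$ one can construct a family $\mathcal F(X,w)$ of at most $2N$ slabs of width $w$ with the following property: every nonempty subset of $X$ that fits in a slab of width $w$ fits in a member of $\mathcal F(X,w)$.*

Apply this to the data points inside an optimal slab. Whenever every point of $P$ occurs in $X$, we get

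$$\operatorname{out}_P(w)=\min_{S\in\mathcal F(X,w)}\operatorname{out}_P(S).\tag{1}$$

Part (a) of Theorem 1 uses (1) with $X=P$, and part (b) uses it with $X=\mathcal G$.

For part (a), we look for a guess that leaves few points out, while the preceding guess leaves at least one out.

> **Algorithm 1** Private width.
>
> 1. Let $w_0=0$ and $w_i=\lambda(1+\gamma)^{i-1}$ for $i=1,\dots,K$, stopping at the first $w_K\ge1$. Put $t=\frac2\varepsilon\ln\frac{K+1}\beta$.
> 2. Compute $L(0)=\operatorname{out}_P(0)$ and, for $1\le i\le K$,
> $$L(i)=\max\{\operatorname{out}_P(w_i),\ 2t-\operatorname{out}_P(w_{i-1})\}.$$
> 3. Sample $i$ with probability proportional to $e^{-\varepsilon L(i)/2}$ and return $\tilde w=w_i$.

**Proof of Theorem 1(a).**

**Privacy.** The guesses are public and each $L(i)$ is 1-sensitive, so Fact 2 applies.

**Utility.** The unit cube fits in a slab of width $w_K$, so there is a first index $j$ with $\operatorname{out}_P(w_j)\le t$. This index satisfies $L(j)\le t$. By Fact 2, with probability at least $1-\beta$ the sampled index satisfies $L(i)<2t$.

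In that event $\operatorname{out}_P(\tilde w)<2t$. Also, either $\tilde w=0$, or $\operatorname{out}_P(w_{i-1})>0$ and hence $w_{i-1}<w^*(P)$. For $i=1$, Claim 3 then gives $\tilde w=\lambda\le w^*(P)$. For $i\ge2$, we get $\tilde w=(1+\gamma)w_{i-1}<(1+\gamma)w^*(P)$.

Thus $\tilde w$ is a $(\gamma,2t)$-approximation. Since $K=O(d^2\gamma^{-1}\log(1/\tau))$, the value $\Delta=2t$ obeys the stated bound.

**Runtime.** Suppose $n\ge d$. By (1) with $X=P$, each of the $K+1$ values $\operatorname{out}_P(w_i)$ can be computed in time $O\big((d^3+nd)(5n)^d/d!\big)$, by testing every point against every candidate. As $d^45^d/d!$ is bounded, the total is $O(\gamma^{-1}\log(1/\tau)\,n^{d+1})$. If $n<d$, the data lie in a hyperplane, all these values are 0, and the time is $O(K)$. ◀

### 3.1 Finding the Hyperplanes

> **Algorithm 2** Private slab.
>
> 1. Obtain $\tilde w$ from Algorithm 1 with parameters $\varepsilon/2$, $\beta/2$ and $\gamma$.
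> 2. Sample $S\in\mathcal F(\mathcal G,\tilde w)$ with probability proportional to $e^{-\varepsilon\operatorname{out}_P(S)/4}$.
> 3. Return $\tilde w$ and the two hyperplanes bounding $S$.

**Proof of Theorem 1(b).**

**Privacy.** Once $\tilde w$ is released, the family $\mathcal F(\mathcal G,\tilde w)$ is public. Steps 1 and 2 are therefore each $\varepsilon/2$-DP.

**Utility.** Since $d\le|\mathcal G|\le(2/\tau)^d$, Lemma 5 gives $\ln|\mathcal F(\mathcal G,\tilde w)|=O(d^2\log(1/\tau))$. By (1) with $X=\mathcal G$, the smallest loss in this family is $\operatorname{out}_P(\tilde w)$. Part (a) and Fact 2 now show that, with probability at least $1-\beta$, we have $\tilde w\le(1+\gamma)w^*(P)$ and

$$\operatorname{out}_P(S)<\operatorname{out}_P(\tilde w)+\frac4\varepsilon\ln\frac{2|\mathcal F(\mathcal G,\tilde w)|}\beta=O\left(\frac{d^2}\varepsilon\log\frac1\tau+\frac1\varepsilon\log\frac1{\gamma\beta}\right).\qquad ◀$$

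## 4 Computing the Candidate Slabs

If we drop the requirement $\|u\|=1$, then containing a given point is a pair of linear constraints on $(u,c)$, and the origin satisfies all such constraints. The idea is to start at the origin and follow edges of the feasible polytope until $u$ has length 1.

**Proof of Lemma 5.** Consider the following $2m+3d$ linear equations in $(u,c)\in\mathbb R^{d+1}$:

$$u\cdot p=c,\quad u\cdot p=c+w\quad(p\in X),\qquad\quad u_j=-1,\quad u_j=0,\quad u_j=1\quad(1\le j\le d).$$

Take each choice of $d$ equations that defines a line on which $\|u\|^2$ is not constant. On this line $\|u\|^2=1$ is a quadratic equation. For each of its at most two solutions, put $S(u,c,w)$ into $\mathcal F(X,w)$. There are $\binom{2m+3d}{d}\le N$ choices, and each costs $O(d^3)$ by Gaussian elimination.

Now suppose a nonempty $Q\subseteq X$ lies in $S(u^*,c^*,w)$, where $\|u^*\|=1$. Choose signs $s_j\in\{-1,1\}$ with $s_ju_j^*\ge0$, and let

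$$\Pi=\big\{(u,c):\ c\le u\cdot p\le c+w\ \text{ for all }p\in Q,\quad 0\le s_ju_j\le1\ \text{ for all }j\big\}.$$

This is a bounded polytope. The origin is a vertex: it is feasible, and it is the only solution of $u_1=\dots=u_d=0$ and $u\cdot p=c$, for any one $p\in Q$. Some other vertex has $\|u\|\ge1$, because $(u^*,c^*)\in\Pi$ and the convex function $\|u\|$ attains its maximum at a vertex.

The vertices and edges of a polytope form a connected graph. Hence some edge joins a vertex with $\|u\|<1$ to one with $\|u\|\ge1$, and this edge contains a point $(u,c)$ with $\|u\|=1$.

The line through an edge is cut out by the constraints that are tight along it, and in $\mathbb R^{d+1}$ some $d$ of these suffice. So this line is one of those examined above, and $S(u,c,w)\in\mathcal F(X,w)$. Since $(u,c)\in\Pi$, this slab contains $Q$. ◀

The argument does not require $\Pi$ to be full-dimensional, so it covers $w=0$ and all degenerate inputs. This completes the proof of Theorem 1.

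## 5 Open Problems

Is the term $d^2\log(1/\tau)/\varepsilon$ necessary for releasing a slab under pure differential privacy? Can the exact distribution of Algorithm 2 be sampled in time polynomial in $n$ and $\log(1/\tau)$, for fixed $d$ and $\gamma$? The appendix obtains such a running time by sampling from a different distribution.

## A Finding the Hyperplanes without Enumerating the Grid

This appendix is not needed for Theorem 1. It replaces the finite family in Algorithm 2 by a continuous one, which is sampled cell by cell. Kaplan, Mansour, Matias and Stemmer [11] sample halfplanes in this way. The cover of directions is that of [5, 3], and the rounding step follows an idea of Frank and Tardos [9].

▶ **Theorem 6.** *In the setting of Theorem 1, the conclusion of part (b) can be achieved with*

$$\Delta'=O\left(\frac1\varepsilon\Big(d^3+d^2\log\frac1\tau+d\log\frac1\gamma+\log\frac1\beta\Big)\right)$$

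*in time $O_d\big((\gamma^{-1}\log(1/\tau)+\gamma^{-(d-1)/2})\,n^{d+1}\big)+\operatorname{poly}(d,\log(1/\tau))$.*

We use two classical algorithms.

- **Triangulation** ([6, 4]; see also [13, Section 6.5]). For fixed $d\ge2$, the bounded cells of an arrangement of $m$ hyperplanes in $\mathbb R^d$ can be divided into $O_d(m^d)$ simplices in time $O_d(m^d)$. For $d=1$, sorting suffices.
- **Simultaneous approximation** ([12, Proposition 1.39], with a weaker constant). Given $\alpha\in\mathbb Q^k$ and a rational $\delta\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^k$ and an integer $1\le q\le2^{k^2}\delta^{-k}$ with $\|q\alpha-v\|_\infty\le\delta$.

Fact 2 also holds, with the same proof, for densities on a public space of finite measure. If a fraction $\rho$ of the space has loss at most $\ell$, then the sample has loss less than $\ell+\frac2\varepsilon\ln\frac1{\rho\beta}$ with probability at least $1-\beta$.

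**Proof of Theorem 6.** Obtain $\tilde w$ as in Step 1 of Algorithm 2. Put $\delta=1/\lceil8d/\tau\rceil$ and $M=2^{(d+1)^2}\delta^{-(d+1)}$. Let $w=\tilde w$ if $\tilde w>0$, and $w=\tau/(8M)$ otherwise. In both cases $\tilde w\le w\le2$ and $\ln(1/w)\le O(d^2+d\log(1/\tau))$.

Let $V$ be a set of unit vectors such that every unit vector is within distance $\sqrt\gamma$ of one of them. Normalizing a grid on the boundary of $[-1,1]^d$ gives such a set with $|V|\le2d(4\sqrt{d/\gamma})^{d-1}$. Let $\Omega$ be the disjoint union, with $d$-dimensional volume, of the polytopes

$$\Omega_a=\{(u,c)\in[-5d,5d]^{d+1}:a\cdot u=1\},\qquad a\in V.$$

Each $(u,c)\in\Omega$ has $\|u\|\ge1$, so the slab

$$T(u,c)=\{x:|u\cdot x-c|\le(1+3\gamma)w/2\}$$

has width at most $(1+3\gamma)w$. Sample $(u,c)\in\Omega$ with density proportional to $e^{-\varepsilon\operatorname{out}_P(T(u,c))/4}$.

We turn $T(u,c)$ into a slab of width exactly $(1+3\gamma)\tilde w$ without losing any grid point, and return that slab and its width. If $\tilde w>0$, simply widen it.

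If $\tilde w=0$, put $y=(u,c/\tau)$, round its coordinates to multiples of $\delta/M$, and apply simultaneous approximation. This gives $1\le q\le M$ and $v\in\mathbb Z^{d+1}$ with $\|qy-v\|_\infty\le2\delta$. For $p\in\mathcal G\cap T(u,c)$, the integer vector $\hat p=(p/\tau,-1)$ satisfies

$$|v\cdot\hat p|\le q\,|y\cdot\hat p|+2\delta\|\hat p\|_1\le M\cdot\frac{2w}\tau+2\delta\cdot\frac{2d}\tau\le\frac34,$$

so $v\cdot\hat p=0$. The first $d$ coordinates of $v$ are not all zero, because $\|qu\|_\infty\ge1/\sqrt d>2\delta$. Thus $\{x:v\cdot(x/\tau,-1)=0\}$ is the required slab of width 0.

**Privacy.** The choices of $\tilde w$ and of $(u,c)$ are each $\varepsilon/2$-DP. The remaining steps do not access the data.

**Utility.** Let $\{x:|u^*\cdot x-c^*|\le w/2\}$, with $\|u^*\|=1$, attain $\operatorname{out}_P(w)\le\operatorname{out}_P(\tilde w)$. We may assume that it meets the unit cube, so $|c^*|\le2d$. Some $a\in V$ has $a\cdot u^*\ge1-\gamma/2\ge1/(1+\gamma)$.

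The point $y^*=(u^*,c^*)/(a\cdot u^*)$ lies in $\Omega_a\cap[-4d,4d]^{d+1}$. For every data point $p$ in the optimal slab, $|y^*\cdot(p,-1)|\le(1+\gamma)w/2$. Moving $y^*$ a distance of at most $r=\gamma w/(2d)\le1$ changes this product by at most $\gamma w$. Hence $\Omega_a$ contains a $d$-dimensional ball of radius $r$ on which the loss is at most $\operatorname{out}_P(\tilde w)$.

Each of the $|V|$ polytopes lies in a $d$-dimensional ball of radius $10d^2$. We may therefore take $\rho=(r/(10d^2))^d/|V|$, for which

$$\ln(1/\rho)=O\big(d^3+d^2\log(1/\tau)+d\log(1/\gamma)\big).$$

By Theorem 1(a) and the continuous form of Fact 2, with probability at least $1-\beta$ the returned slab omits at most the stated $\Delta'$ points and has width $(1+3\gamma)\tilde w\le(1+7\gamma)w^*(P)$. Running the whole procedure with $\gamma/7$ gives the factor $1+\gamma$.

**Runtime.** Within each $\Omega_a$, the loss is constant on the open cells cut out by the $2n$ hyperplanes $u\cdot p-c=\pm(1+3\gamma)w/2$, for $p\in P$. Add the facets of $\Omega_a$ and triangulate, obtaining $O_d(n^d)$ simplices inside $\Omega_a$. Evaluate the loss at the centroid of each.

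Among the simplices of all the $\Omega_a$, choose one with probability proportional to its volume times $e^{-\varepsilon\cdot\mathrm{loss}/4}$, and then choose a uniform point in it. This samples the required density in time $O_d(|V|\,n^{d+1})$. Adding the costs of Algorithm 1 and of simultaneous approximation gives the stated bound. ◀
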